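\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\ind}{\mathbf 1}
\newcommand{\cT}{\mathcal T}
\newcommand{\cW}{\mathcal W}
\newcommand{\cP}{\mathcal P}
\newcommand{\cL}{\mathcal L}
\newcommand{\bC}{\mathbf C}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\lo}{lo}
\DeclareMathOperator{\hi}{hi}
\title[Joint Redundancy in Random $K$-SAT]{Joint Redundancy and Smallest Cores in Critical Random $K$-SAT with Logarithmic Width}
\author{Claude}
\date{Autonomous unpublished manuscript}
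\begin{document}
\begin{abstract}
We determine how many clauses can be deleted together from a random $K$-SAT formula without changing its solution set. The formula has $N$ variables, its expected number of solutions tends to a positive constant, and $\log_2N-O(1)\le K=O(\log N)$. Liu and Zhao showed that, when unique satisfiability has probability bounded away from zero, almost every clause of a uniquely satisfiable formula is redundant on its own. We prove that, with high probability, the largest jointly redundant set has $(1+o(1))2^KK\ln2$ clauses. This is only a fraction $(1+o(1))K/N$ of the formula. For $K=\log_2N+O(1)$, it amounts to $\Theta(N\log N)$ clauses out of $\Theta(N^2)$. For unsatisfiable formulas, the result gives the size of the smallest core. The main step is a lower bound that holds for all deletions at once: for fixed $\gamma>1$, removing any $\gamma2^KK\ln2$ clauses leaves at least $2^{(\gamma-o(1))K}$ solutions. Both this exponent and the critical value $\gamma=1$ are best possible.
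\end{abstract}
\maketitle

\section{Introduction}
How much of a critical random formula is needed to determine its solutions? At logarithmic width, deleting one typical clause changes nothing. That suggests that a much smaller subformula could have the same solutions. However, each deletion can make other clauses indispensable, so the effect of single deletions does not settle the question.

We take $M$ independent random $K$-clauses on $N$ variables, with $M$ tuned so that the expected number of solutions has a positive finite limit. At the logarithmic widths considered here, the answer is governed by
\[
 s_N=2^KK\ln2\sim\frac KN\,M,
\]
which is asymptotically the number of clauses containing a given variable. Slightly fewer than $s_N$ clauses can be deleted without creating a solution. Deleting slightly more creates over $2^K$ solutions, even if the deleted clauses are chosen with full knowledge of the formula.

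\subsection{Background and related work}
For $K-\log_2N\to\infty$, the satisfiability threshold was found by Frieze and Wormald~\cite{FW}, and the limiting probability inside the window by Coja-Oghlan and Frieze~\cite{CF}. Fang et al.~\cite[Lemma~5]{FLL} worked in this window with $K=\lceil(1+\varepsilon)\log_2N\rceil$. They showed that a uniquely satisfiable formula typically has at least $M-N\ln N$ individually redundant clauses. They then changed the signs of one such clause to block the solution.

Liu and Zhao~\cite{LZ} found the exact range of widths for this construction. When the limiting mean is below one, unique satisfiability has probability bounded away from zero precisely when $K\ge\log_2N-O(1)$. Their Theorem~5.4 gives $M-N\ln N$ individually redundant clauses throughout that range. Both redundancy results delete one clause at a time. Redundancy at fixed width was studied experimentally by Boufkhad and Roussel~\cite{BR}.

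Lower bounds on unsatisfiable subformulas are usually obtained from expansion, following Chv\'atal and Szemer\'edi~\cite{CS}. See~\cite{Con,FLL} for logarithmic width. In the ensemble of~\cite{FLL}, Wu and Xu~\cite[Theorem~2.3]{WX} show that the clauses inside any set of at most $(1-\eta)N$ variables have many solutions. In their Section~2.3 they also compute the probability that uniqueness survives the deletion of $\Theta(2^K)$ clauses specified in advance. Neither statement covers a subformula that uses all the variables and is selected after the formula is seen. We know of no earlier proof, in this ensemble, that an equivalent subformula must keep a $1-o(1)$ fraction of the clauses. We prove this and find the asymptotic number that can be omitted.

Several of our tools are borrowed. The distance estimates adapt the shell decompositions of \cite[Lemma~3.2]{LZ} and \cite[Lemma~3]{FLL}. The redundant set is built by the alteration method~\cite{AS}. Treating one part of a sum by a union bound and the other by a typical property of the instance is in the spirit of the Kahn--Szemer\'edi argument~\cite{FKS}. Section~\ref{sec:defer} combines the potential function of the weighted majority algorithm~\cite{LW} with online thinning~\cite{DFGR}. Setting aside the clauses that are too predictable is also reminiscent of the thickness argument of Raz and McKenzie~\cite{RM}.

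\subsection{Results and proof strategy}
We show that the largest jointly redundant set has size $(1+o(1))s_N$. Constructing such a set is easy. The work is in proving that every larger deletion creates solutions.

There are $\exp(\Theta(K^22^K))$ deletions to consider. For a fixed deletion, the remaining clauses contain all $2^K$ sign patterns on one variable set with probability at least $\exp(-O(K^22^K))$. A direct union bound would therefore require a large-deviation estimate of the largest possible order, with an adequate constant. Our proof needs such an estimate only for an auxiliary quantity, and any positive constant suffices.

We split the formula into a head and a tail, the latter having $K^92^K$ clauses. For each deleted set in the head, Section~\ref{sec:head} constructs a large set of well-separated assignments that falsify no other head clause. Section~\ref{sec:tail} studies the fraction of such a set that a random clause removes. Section~\ref{sec:defer} imposes the tail clauses one at a time and defers those that behave atypically. The union bound limits the deferred clauses to $O(2^K)$. The deferral rule ensures that the number of them falsified by a surviving assignment has asymptotically Poisson moments. Inclusion--exclusion then shows that a constant fraction of the survivors satisfy them all.

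\section{Model and main results}\label{sec:model}
\subsection{The ensemble and joint redundancy}
Assignments are points of $\{\pm1\}^N$. A random clause has a uniformly chosen set of $K$ distinct variables and independent fair signs. The formula $F$ has $M$ independent clauses, stored in slots $1,\dots,M$. We write $X(F)$ for its number of solutions and $F-S$ for the formula with the slots in $S$ removed. Set
\[
 p=2^{-K},\qquad q=1-p,\qquad s_N=2^KK\ln2.
\]
Our standing assumptions are that, for a fixed integer $\kappa\ge1$,
\begin{equation}\label{eq:standing}
 2^Nq^M\longrightarrow\lambda\in(0,\infty),
 \qquad \log_2N-\kappa\le K\le\kappa\log_2N.
\end{equation}
They imply $Np=O(1)$, $Mp=N\ln2+O(1)$, and $M\le N^{\kappa+1}$ for large $N$. An event holds \emph{with high probability} if its probability tends to one.

\begin{definition}
A set $S\subseteq[M]$ is \emph{jointly redundant} if $F-S$ and $F$ have the same solutions. The largest size of such a set is $R^*(F)$. A \emph{re-signing} of a clause is any clause on the same $K$ variables.
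\end{definition}

Thus $M-R^*(F)$ is the size of a smallest equivalent subformula. If $F$ is unsatisfiable, it is the size of a smallest unsatisfiable core.

\subsection{Statements}
\begin{theorem}[Joint redundancy]\label{thm:joint}
Under~\eqref{eq:standing}, $R^*(F)/s_N\to1$ in probability. Equivalently, with high probability a smallest equivalent subformula has
\[
 \Bigl(1-(1+o(1))\frac KN\Bigr)M
\]
clauses.
\end{theorem}

\begin{theorem}[Arbitrary deletions]\label{thm:robust}
Assume~\eqref{eq:standing} and fix $1<\gamma'<\gamma$. With high probability,
\[
 X\bigl((F-S)\wedge C^*\bigr)\ge2^{\gamma'K}
\]
for every $S\subseteq[M]$ with $|S|\ge\gamma s_N$ and every re-signing $C^*$ of a clause of $F$. In particular, $X(F-S)\ge2^{\gamma'K}$ for all such $S$.
\end{theorem}

\begin{corollary}[Jump in the minimum count]\label{cor:jump}
Assume~\eqref{eq:standing}, fix $\gamma>0$, and let $X_\gamma$ be the minimum of $X(F-S)$ over sets of size $\lceil\gamma s_N\rceil$. If $\gamma<1$, then $X_\gamma=X(F)$ with high probability. If $\gamma>1$, then $K^{-1}\log_2X_\gamma\to\gamma$ in probability.
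\end{corollary}

\begin{corollary}[Uniqueness, cores, and blocking]\label{cor:cores}
Assume~\eqref{eq:standing} with $0<\lambda<1$. Each of the following holds with high conditional probability.
\begin{enumerate}
\item Given $X(F)=1$, a smallest uniquely satisfiable subformula has $M-(1+o(1))s_N$ clauses.
\item Given $X(F)=0$, a smallest unsatisfiable subformula has $M-(1+o(1))s_N$ clauses.
\item Given $X(F)=1$, let $F'$ be any formula obtained by re-signing one clause. Every unsatisfiable subformula of $F'$ has at least $M-(1+o(1))s_N$ clauses.
\end{enumerate}
\end{corollary}

At the boundary $N2^{-K}\to a\in(0,\infty)$ studied in~\cite{LZ}, we have $M\sim(\ln2)N^2/a$ and $s_N\sim(N\ln N)/a$.

\begin{table}[t]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Clauses deleted & Mean count, prescribed set & Minimum count, all sets\\\midrule
$\lceil\gamma s_N\rceil$, $0<\gamma<1$ & $(\lambda+o(1))2^{\gamma K}$ & $X(F)$\\[3pt]
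$\lceil\gamma s_N\rceil$, $\gamma>1$ & $(\lambda+o(1))2^{\gamma K}$ & $2^{(\gamma+o(1))K}$\\\bottomrule
\end{tabular}
\medskip
\caption{Solution counts after deletion under~\eqref{eq:standing}, for fixed $\gamma$. The last column holds with high probability.}
\end{table}

\section{Assignments that falsify prescribed clauses}\label{sec:head}
\subsection{Parameters and overlaps}
Fix $\gamma>1$ and put
\begin{gather*}
 t=\gamma K\ln2,\qquad s=\lceil t/p\rceil,\qquad j=\lfloor t\rfloor,\qquad D=2\kappa+3,\\
 \ell=K^9,\qquad m=\ell/p,\qquad n=M-m,\qquad \delta=N^{-1/3}.
\end{gather*}
Implicit constants may depend on $\kappa,\lambda,\gamma$, and $N$ is always sufficiently large. The first $n$ slots form the \emph{head} and the other $m$ form the \emph{tail}. We have $np=N\ln2-\ell+O(1)$ and $2^Nq^n=e^{\ell+O(1)}$.

Let $I_C(\sigma)$ indicate that $\sigma$ falsifies $C$. Let $V(\sigma)$ be the set of head slots falsified by $\sigma$, and define
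\[
 \cW=\{\sigma:|V(\sigma)|\le j\},\qquad
 \langle\sigma^1,\dots,\sigma^d\rangle=\frac1N\sum_{x=1}^N\sigma^1_x\cdots\sigma^d_x.
\]
A pair $\sigma,\tau$ is \emph{central} if $|\langle\sigma,\tau\rangle|\le\delta$. A \emph{code} is a subset of $\cW$ in which any two distinct points form a central pair.

Two assignments at Hamming distance $h$ both falsify a random clause with probability $p\rho(h)$, where
\[
 \rho(h)=\binom{N-h}K\Big/\binom NK\le(1-h/N)^K.
\]
For a central pair, this gives
\begin{equation}\label{eq:central}
 \rho(h)\le p(1+\delta)^K=p(1+O(K\delta)).
\end{equation}

\begin{lemma}\label{lem:overlaps}
Uniformly in $i\le n$, the expected number of ordered noncentral pairs, including equal points, that satisfy $i$ independent clauses is
\begin{equation}\label{eq:pairs}
 O\bigl((2^Nq^i)^2e^{-\ell}\bigr).
\end{equation}
Moreover, the following hold with high probability.
\begin{enumerate}
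\item[(i)] Clauses in different slots of $F$ share fewer than $D$ variables. Hence, for every set $U$ of variables, at most $|U|^D$ clauses have $D$ or more variables in $U$.
\item[(ii)] $|\cW|\le e^{2\ell}$.
\item[(iii)] Any two points of $\cW$ at distance greater than $2\ell$ form a central pair.
\item[(iv)] For $1\le d\le K$, any $d$ distinct points of a code satisfy $|\langle\sigma^1,\dots,\sigma^d\rangle|\le\delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
The expected number of ordered pairs at distance $h$ that satisfy the head is at most $2^Nq^nT(h)$, where
\[
 T(h)=\binom Nh e^{-np(1-\rho(h))}.
\]
We bound $T(h)$ in four ranges. For $h\le N/K^3$ we have $1-\rho(h)\ge(1-K^{-2})Kh/N$, so
\begin{equation}\label{eq:local}
 (n-j)p(1-\rho(h))\ge(1-2K^{-2})hK\ln2.
\end{equation}
Thus $T(h)\le(2Np)^h/h!$ there. For $N/K^3<h\le N/K$ we have $1-\rho(h)\ge(1-e^{-1})Kh/N$, and
\[
 T(h)\le\exp\{h\ln(eK^3)-0.4Kh\}\le e^{-h}.
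\]
For $N/K<h\le N/10$ we have $\rho(h)\le e^{-1}$ and $\binom Nh\le e^{0.33N}$, so $T(h)\le e^{-N/10}$.

For $h>N/10$, put $\omega=1-2h/N<0.8$. If $\omega\le1/K$, then $\rho(h)\le ep$. Otherwise $\rho(h)\le0.9^K\le\omega^2/4$. Since $\binom Nh\le2^Ne^{-N\omega^2/2}$, we get
\[
 T(h)\le\exp\{\ell+O(1)-N\omega^2/4\}.
\]
At a noncentral distance, $N\omega^2>N^{1/3}$. Altogether,
\begin{equation}\label{eq:shellsums}
 \sum_{h\text{ noncentral}}T(h)=O(1),\qquad
 \sum_{\substack{h\text{ noncentral}\\h>2\ell}}T(h)\le e^{-2\ell}.
\end{equation}

A given pair satisfies $i$ clauses with probability $q^{2i}x^i$ for some $x>0$ independent of $i$, and $x^i\le1+x^n$. At most a fraction $2e^{-N\delta^2/2}$ of all pairs are noncentral. The first sum in~\eqref{eq:shellsums} now gives~\eqref{eq:pairs}.

Assertion (i) fails with probability at most $M^2(K^2/N)^D=o(1)$. Assertion (ii) follows from $\E|\cW|\le2^Nn^jq^{n-j}=e^{\ell+O(K^2)}$. Two points of $\cW$ satisfy all head clauses outside some set of $2j$ slots. By~\eqref{eq:shellsums}, the expected number of exceptions to (iii) is therefore at most $e^{\ell+O(K^2)}e^{-2\ell}$.

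For (iv), at most $2^{dN+1}e^{-N\delta^2/2}$ tuples violate the stated inequality. By~\eqref{eq:central}, a pairwise central $d$-tuple satisfies one clause with probability at most $1-dp+d^2p^2$. It lies in $\cW^d$ with probability at most
\[
 n^{dj}(1-dp+d^2p^2)^{n-dj}\le2^{-dN}e^{O(K\ell)}.
\]
Since $K\ell=o(N\delta^2)$, a union bound finishes the proof.
\end{proof}

\subsection{Uniform counts in subcubes}
A \emph{cell} is a pair $(A,Q)$, where $A$ is a set of $j$ head slots and $Q$ is a subcube whose set $U$ of fixed coordinates has size at most $2K^5$. There are $e^{O(K^6)}$ cells. Put
\[
 Y(A,Q)=\{\sigma\in Q:V(\sigma)\subseteq A\},\qquad w=q^{n-j},
\]
so that $2^Nw=e^{\ell+O(1)}$. A clause \emph{obstructs} $Q$ if it is falsified by more than a fraction $\sqrt p$ of $Q$. Equivalently, it is falsified somewhere on $Q$ and has more than $K/2$ variables in $U$. The cell is \emph{regular} if no head clause outside $A$ obstructs $Q$.

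\begin{lemma}[Cell codes]\label{lem:cells}
With high probability, the following hold for all sets $A$ of $j$ head slots.
\begin{enumerate}
\item[(a)] Every subcube $Q'$ of codimension at most $3K^5$ satisfies $|Y(A,Q')|\le2w|Q'|$.
\item[(b)] Every regular cell has a code $P(A,Q)\subseteq Y(A,Q)$ of size at least $w|Q|/(4K)$ with the following property. If $\tau$ is within distance $2\ell$ of $\sigma\in P(A,Q)$ and differs from it in exactly $u\ge1$ coordinates of $U$, then
\begin{equation}\label{eq:rigid}
 |V(\tau)\setminus A|>u\sqrt K.
\end{equation}
\end{enumerate}
\end{lemma}
\begin{proof}
Let $k=K^8$. We first prove a product estimate. Suppose that $\sigma^1,\dots,\sigma^k$ are pairwise central and that $\tau^a$ is within distance $2\ell$ of $\sigma^a$. Let $f_a$ be a $[0,1]$-valued function of a random clause $C$ with
\[
 I_C(\sigma^a)\le f_a\le I_C(\sigma^a)+I_C(\tau^a).
\]
Then $p\le\E f_a\le2p$.

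For $a\ne b$, there are two ways to have $f_af_b>0$. Either $\sigma^a$ and $\sigma^b$ both falsify $C$, or one of the other three cross pairs does and $C$ contains one of the at most $4\ell$ changed coordinates. The first event has probability at most $p^2(1+O(K\delta))$. The second has probability $O(\ell Kp^2/N)$, since each cross pair has overlap at most $2\delta$. Hence $\E f_af_b\le\E f_a\E f_b+p^2N^{-1/4}$. Bonferroni's inequalities, applied to both products, give
\[
 \E\prod_a(1-f_a)\le\prod_a(1-\E f_a)+k^2p^2N^{-1/4}+(2kp)^3.
\]
The product on the right is at least $1/2$, and $np^2=O(1)$. Therefore
\begin{equation}\label{eq:product}
 \Bigl(\E\prod_a(1-f_a)\Bigr)^i\le2\prod_a(1-\E f_a)^i\qquad(i\le n).
\end{equation}

\emph{Upper counts.} Given $A$, reveal the other $n-j$ head clauses in order, and let $\Omega_i$ be the solution set of the first $i$. By~\eqref{eq:pairs} and Markov's inequality, with high probability $\Omega_i$ has at most $(2^Nq^i)^2e^{-\ell/2}$ ordered noncentral pairs, for all $A$ and $i$. Call this event $\mathcal E$. On $\mathcal E$, a subset of $\Omega_i$ of size $b\ge2^Nq^ie^{-\ell/8}$ contains at least $b^k/2$ ordered pairwise central $k$-tuples.

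Take $f_a=I_C(\sigma^a)$ in~\eqref{eq:product}. The expected number of such tuples in $\Omega_i\cap Q'$ is at most $2(q^i|Q'|)^k$. So the probability that $\mathcal E$ holds and
\begin{equation}\label{eq:upper}
 |\Omega_i\cap Q'|\le2q^i|Q'|
\end{equation}
fails is at most $2^{2-k}$. There are $e^{O(K^6)}$ choices of $A,i,Q'$. Thus~\eqref{eq:upper} holds for all of them with high probability, which proves (a).

\emph{Lower counts.} Fix a cell and set $Z_i=|\Omega_i\cap Q|/(q^i|Q|)$. Let $\xi_i$ be the number of points of $\Omega_{i-1}\cap Q$ that falsify the $i$th clause, divided by $q^{i-1}|Q|$. Writing $\E_{i-1}$ for expectation given the earlier clauses, we have
\[
 q(Z_{i-1}-Z_i)=\xi_i-pZ_{i-1}=\xi_i-\E_{i-1}\xi_i.
\]
Put $\bar\xi_i=\min\{\xi_i,2\sqrt p\}$. If the cell is regular and~\eqref{eq:upper} always holds, then $\bar\xi_i=\xi_i$ for every $i$. In that case
\[
 q(1-Z_{n-j})\le\sum_i(\bar\xi_i-\E_{i-1}\bar\xi_i).
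\]
Truncation does not increase variance. On $\mathcal E$, equations~\eqref{eq:central} and~\eqref{eq:upper} give
\[
 \Var_{i-1}\bar\xi_i\le\Var_{i-1}\xi_i\le4p^2N^{-1/4}+4^{|U|}e^{-\ell/2}.
\]
These bounds sum to $O(N^{-1/4})$.

We use Freedman's inequality~\cite{Fr}: for martingale differences bounded in absolute value by $b$, the probability that their sum is at least $x$ while their conditional variances sum to at most $v$ is at most $\exp\{-x^2/(2v+2bx)\}$. With $b=2\sqrt p$ and $x=q/2$, this is $e^{-\Omega(N^{1/4})}$. Hence, with high probability, every regular cell has $|Y(A,Q)|\ge w|Q|/2$.

\emph{Separation.} Let $u(\sigma,\tau)$ count the coordinates of $U$ where $\sigma$ and $\tau$ differ, and set
\[
 \Xi(\sigma)=\sum_{\tau:\,d_{\mathrm H}(\sigma,\tau)\le2\ell}p^{-u(\sigma,\tau)/2}K^{-|V(\tau)\setminus A|}.
\]
For $\tau$ at distance $h\le2\ell$ from $\sigma$, define $f$ by $1-f=(1-I_C(\sigma))K^{-I_C(\tau)}$. By~\eqref{eq:local},
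\[
 (1-\E f)^{n-j}=\bigl(q-(1-K^{-1})p(1-\rho(h))\bigr)^{n-j}\le w(3p)^h.
\]
Summing over $\tau$ with the weights $p^{-u/2}$ gives at most $w(1+3p)^N(1+3\sqrt p)^{|U|}\le c_0w$, for a constant $c_0$. So~\eqref{eq:product} shows that a pairwise central tuple in $Q$ satisfies
\[
 \E\prod_{a=1}^k\ind_{\{\sigma^a\in Y(A,Q)\}}\Xi(\sigma^a)\le2(c_0w)^k.
\]
Count tuples as in the proof of~\eqref{eq:upper}. The probability that $\mathcal E$ holds and at least $w|Q|/4$ points of $Y(A,Q)$ have $\Xi>K$ is at most $4(4c_0/K)^k$. This is small enough for a union bound over cells.

Every regular cell now has at least $w|Q|/4$ points of $Y(A,Q)$ with $\Xi\le K$. Each has at most $K$ points of $Y(A,Q)$ within distance $2\ell$, counting itself. Greedy selection leaves at least $w|Q|/(4K)$ of them at pairwise distances greater than $2\ell$. They form a code by Lemma~\ref{lem:overlaps}(iii). Finally, $\Xi(\sigma)\le K$ implies $|V(\tau)\setminus A|\ge uK/(2\log_2K)-1$, which gives~\eqref{eq:rigid}.
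\end{proof}

Call the head \emph{typical} if Lemma~\ref{lem:overlaps}(ii)--(iv) and the conclusions of Lemma~\ref{lem:cells} hold. These events involve only the head. From now on we condition on a typical head and fix the codes $P(A,Q)$, so the tail clauses remain independent and uniform. We use Lemma~\ref{lem:overlaps}(i) only in deterministic steps, and never condition on it.

\subsection{A code for every deleted set}
Call $(S,C^*)$ \emph{admissible} if $S\subseteq[n]$, $|S|=s$, and $C^*$ is a re-signing of a clause in a slot outside $S$. The clauses of $S$ may be concentrated on a few variables. We handle this by averaging over the values of those variables.

\begin{proposition}\label{prop:codes}
The head determines a family $\cP$ of at most $\exp(O(K^22^K))$ codes with the following property. If Lemma~\ref{lem:overlaps}(i) holds, then each admissible pair $(S,C^*)$ has an associated code $P\in\cP$ such that:
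\begin{enumerate}
\item[(a)] $|P|\ge e^{\ell+t-o(K)}$, and $V(\sigma)\subseteq S$ for all $\sigma\in P$;
\item[(b)] $P$ is a disjoint union of cell codes, and all but a fraction $1/N$ of its points come from cells whose subcubes are obstructed neither by a tail clause nor by $C^*$.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Construction.} We build one code from each set $S$ of $s$ head slots and each list $\cL$ of at most $K^{5D}+1$ arbitrary $K$-clauses. The number of choices is at most $M^s\exp(K^{O(1)})=\exp(O(K^22^K))$.

Let $H$ consist of the variables that occur in at least $s/K^4$ clauses of $S$, so $|H|\le K^5$. Let $S'$ consist of the clauses of $S$ with fewer than $D$ variables in $H$. For $z\in\{\pm1\}^H$ and $C\in S'$, let $p_C(z)$ be the fraction of extensions of $z$ that falsify $C$. It is at most $2^Dp$, and its mean over $z$ is $p$. Call $z$ \emph{allowed} if it makes a literal true in every clause of $\cL$.

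Consider all pairs $(z,A)$ in which $z$ is allowed and $A\subseteq S'$ consists of $j$ clauses with $p_C(z)>0$, no two sharing a variable outside $H$. Let $Q(z,A)$ be the subcube of extensions of $z$ that falsify all of $A$. Its codimension is at most $2K^5$, and
\begin{equation}\label{eq:volume}
 2^{-N}|Q(z,A)|=2^{-|H|}\prod_{C\in A}p_C(z).
\end{equation}
When $(A,Q(z,A))$ is regular, denote its code by $P_{z,A}$. A point of $P_{z,A}$ extends $z$ and has $V(\sigma)=A$, so these codes are disjoint.

Color $\{\pm1\}^H$ so that distinct patterns within distance $j/\sqrt K$ have different colors. Greedy coloring uses $e^{O(\sqrt K\ln K)}$ colors. Let $P$ be the union of the $P_{z,A}$ over one color class, chosen to maximize $|P|$.

To see that $P$ is a code, suppose that $\sigma\in P_{z,A}$ and $\tau\in P_{z',A'}$ lie in different parts of $P$ and are within distance $2\ell$. Let $u$ be as in~\eqref{eq:rigid}. If $z\ne z'$, then $u>j/\sqrt K$, and~\eqref{eq:rigid} gives $|A'\setminus A|>j$, which is impossible. If $z=z'$, then $\tau$ differs from $\sigma$ outside $H$ in every clause of $A\setminus A'$. Thus $u\ge|A\setminus A'|=|A'\setminus A|\ge1$, again contradicting~\eqref{eq:rigid}. Lemma~\ref{lem:overlaps}(iii) now shows that $P$ is a code.

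\emph{Size.} Given an admissible pair, let $\cL$ list those clauses, among $C^*$ and the clauses of $F$, that have at least $K/3$ variables in $H$. By Lemma~\ref{lem:overlaps}(i), this list has the permitted length, and $|S\setminus S'|\le K^{5D}$.

Put $\theta(z)=\sum_{C\in S'}p_C(z)$ for allowed $z$, and $\theta(z)=0$ otherwise. This sum is $O(K)$ for every $z$, and at most a fraction $|\cL|2^{-K/3}$ of the patterns are not allowed. Hence $\E_z\theta(z)\ge t-o(1)$, where $z$ is uniform.

Regard $p_C(z)$ as the weight of $C$. The clauses of $S'$ that contain a given variable outside $H$ have total weight $O(K^{-3})$. If the members of $A$ are chosen one at a time, the disjointness requirement therefore excludes weight $O(1/K)$ at each step. By~\eqref{eq:volume} and Jensen's inequality,
\begin{equation}\label{eq:total}
 2^{-N}\sum_{(z,A)}|Q(z,A)|\ge\frac{\E_z(\theta(z)-\frac12)_+^j}{j!}\ge\frac{(t-1)^j}{j!}=e^{t-O(\ln K)}.
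\end{equation}

Call $(z,A)$ \emph{crowded} if some clause $C_0$ of $F$ outside $A$ has at least $K/6$ variables in $U\setminus H$, where $U$ is the fixed set of $Q(z,A)$. By Lemma~\ref{lem:overlaps}(i), at least $K/(6D)$ members of $A$ then meet $C_0$ outside $H$. The clauses of $S'$ that meet a given $C_0$ in this way have total weight $O(K^{-2})\le1/K$. So crowded pairs contribute at most
\[
 MK^{-K/(6D)}\max_ze^{\theta(z)}=e^{-\Omega(K\ln K)}
\]
to the left side of~\eqref{eq:total}.

Suppose that $(z,A)$ is not crowded. Let $C$ be either $C^*$ or a clause of $F$ outside $A$. In both cases $C$ has fewer than $K/6$ variables in $U\setminus H$. If it has more than $K/2$ variables in $U$, it therefore belongs to $\cL$ and is satisfied by $z$. Thus $C$ does not obstruct $Q(z,A)$. In particular, the cell is regular.

Lemma~\ref{lem:cells}(b), equation~\eqref{eq:total}, and the bound on the number of colors give $|P|\ge e^{\ell+t-O(\sqrt K\ln K)}$. This proves (a). By Lemma~\ref{lem:cells}(a), crowded pairs supply at most $e^{\ell-\Omega(K\ln K)}$ points, which proves (b).
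\end{proof}

\section{Random clauses on a code}\label{sec:tail}
\subsection{Low and high degrees}
Fix $0<\varepsilon\le1/4$ with $1+2\varepsilon\le\gamma$, and set $\eta=N^{-\varepsilon/8}$. A code is \emph{large} if it has at least $2^{(1+\varepsilon)K}$ points. Since $K\le\kappa\log_2N$, there is a constant $0<c<1/2$ such that $r=\lfloor cK\rfloor$ satisfies
\[
 \Gamma:=\sum_{u=1}^r\binom Ku\le N^{1/24},\qquad K4^r\delta\le N^{-1/4}.
\]
If $C$ has variable set $J$ and falsifying pattern $\zeta$, then
\[
 I_C(\sigma)=p\sum_{\alpha\subseteq J}\prod_{x\in\alpha}\zeta_x\sigma_x.
\]
Averaging over a nonempty code $P$, write
\begin{equation}\label{eq:split}
 \frac1{|P|}\sum_{\sigma\in P}I_C(\sigma)=p\bigl(1+\lo_P(C)+\hi_P(C)\bigr),
\end{equation}
where $\lo_P$ collects the terms with $1\le|\alpha|\le r$ and $\hi_P$ those with $|\alpha|>r$. For a large code, call $C$ \emph{low} if $|\lo_P(C)|>\eta$ and \emph{high} if $|\hi_P(C)|>\eta$. For a code that is not large, no clause is called low or high.

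\begin{lemma}\label{lem:degrees}
There is a constant $c_1>0$ such that the following hold.
\begin{enumerate}
\item[(a)] For each fixed code, a random clause is high with probability at most $e^{-c_1K^2}$.
\item[(b)] With high probability, for every large code $P$, the average of $|\lo_P(C)|$ over the tail is at most $\eta^2$. In particular, at most $\eta m$ tail clauses are low for any one code.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $P$ be large. We estimate $\E\hi_P(C)^{2r}$. Generate the clause from $K$ independent uniform pairs $(x_e,\zeta_e)\in[N]\times\{\pm1\}$, and index the expansion by sets of positions $e$. The variables are distinct with probability at least $1/2$, so this replacement costs at most a factor two.

For $\sigma^1,\dots,\sigma^{2r}\in P$, the expected product of their high-degree parts is
\begin{equation}\label{eq:expansion}
 \sum_{L_1,\dots,L_K}\prod_{e=1}^K\chi(L_e),
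 \qquad \chi(L)=\E\prod_{a\in L}\zeta_1\sigma^a_{x_1}.
\end{equation}
The sum is over subsets $L_e\subseteq[2r]$ such that each index belongs to more than $r$ of them. Call $L$ \emph{paired} if every point occurs an even number of times in $(\sigma^a)_{a\in L}$. Then $\chi(L)=1$. For all other sets, $|\chi(L)|\le\delta$ by Lemma~\ref{lem:overlaps}(iv).

Suppose that the tuple has $v$ distinct points. There are $2^{2r-v}$ paired sets. The terms of~\eqref{eq:expansion} with at least $u$ unpaired sets therefore have total absolute value at most
\[
 \binom Ku(4^r\delta)^u\bigl(2^{2r-v}+4^r\delta\bigr)^{K-u}\le2N^{-u/4}2^{K(2r-v)}.
\]
If $v\le r$, use this with $u=0$. If $v>r$, some point occurs only once, and every set containing its index is unpaired. We may then take $u=r$.

A uniform tuple has any given equality pattern with $v$ classes with probability at most $|P|^{v-2r}$. There are at most $K^{2r}$ patterns. Since $2^K/|P|\le2^{-\varepsilon K}$,
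\[
 \E\hi_P(C)^{2r}\le4K^{2r}\max\{2^{-\varepsilon Kr},N^{-r/4}\}\le N^{-3\varepsilon r/4}.
\]
By Markov's inequality, a clause is high with probability at most $N^{-\varepsilon r/2}=e^{-\Omega(K^2)}$.

(b) For a clause with variable set $J$, put
\[
 f_{\sigma\tau}(C)=\frac1\Gamma\sum_{\substack{\alpha\subseteq J\\1\le|\alpha|\le r}}\prod_{x\in\alpha}\sigma_x\tau_x\in[-1,1].
\]
For a central pair, comparison with sampling with replacement gives $\E f_{\sigma\tau}\le\delta+K^2/N\le2\delta$. By Hoeffding's inequality, the tail average of $f_{\sigma\tau}$ exceeds $3\delta$ with probability at most $e^{-m\delta^2/2}\le e^{-N^{1/3}}$. There are at most $e^{4\ell}$ central pairs in $\cW$, so with high probability this happens for none of them.

Cauchy--Schwarz gives
\[
 \lo_P(C)^2\le\frac{\Gamma^2}{|P|^2}\sum_{\sigma,\tau\in P}f_{\sigma\tau}(C).
\]
For every large code, the tail average of the right side is at most $\Gamma^2(3\delta+1/|P|)\le4N^{-1/4}\le\eta^4$. Another application of Cauchy--Schwarz proves the claim.
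\end{proof}

\subsection{Joint violations}
A \emph{test} is a list $\cT=(B_1,\dots,B_d)$, with $d\ge0$, of nonempty sets of $K$-clauses. These clauses need not belong to $F$. The size of the test is $|\cT|=\sum_e|B_e|$. Let $P[\cT]$ be the set of points of $P$ that falsify at least one clause in each $B_e$. For the empty test, this is $P$.

\begin{lemma}[Initial test counts]\label{lem:initial}
Fix $d\ge1$. With high probability, the following hold for every admissible pair $(S,C^*)$ and its associated code $P$. The fraction of $P$ that falsifies $C^*$ is $O(\sqrt\eta)$. If $B_1,\dots,B_d$ are disjoint nonempty sets of tail clauses with $p|B_e|\le1/K$, then
\begin{equation}\label{eq:initial}
 \frac{|P[(B_1,\dots,B_d)]|}{|P|}=\bigl(1+O(1/K)\bigr)\prod_{e=1}^dp|B_e|+O(\sqrt\eta).
\end{equation}
The implicit constants may depend on $d$.
\end{lemma}
\begin{proof}
By Proposition~\ref{prop:codes}(b), it suffices to prove both statements for each cell code $P'=P(A,Q)$ such that neither $C^*$ nor a tail clause obstructs $Q$. Let $\nu$ and $\mu$ be the uniform measures on $P'$ and $Q$. For a tuple $\bC$ of at most $d+1$ clauses, let $[\bC]$ be the set of assignments that falsify all of them. Lemma~\ref{lem:cells} gives
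\begin{equation}\label{eq:domination}
 \nu[\bC]\le8K\mu[\bC].
\end{equation}
In particular, $\nu[C^*]\le8K\sqrt p$, which proves the first statement.

Fix a regular cell and a tuple of at most $d$ tail slots, and reveal the clauses $\bC$ in those slots. By Lemma~\ref{lem:degrees}(a), the probability that at least $\ell$ other tail clauses are high for $P'\cap[\bC]$ is at most $(me^{-c_1K^2})^\ell\le e^{-\ell}$. There are $e^{O(K^6)}$ choices of the cell and the slots. We may therefore assume that this never happens.

Below, $\bC$ is an ordered tuple of $b\le d$ distinct tail clauses, and $C$ ranges over the other tail clauses. Since $C$ does not obstruct $Q$, Lemma~\ref{lem:overlaps}(i) gives
\begin{equation}\label{eq:onemore}
 \mu[\bC,C]\le2^{dD}\sqrt p\,\mu[\bC].
\end{equation}
The same lemma gives $\mu[\bC,C]\le2^Dp\,\mu[\bC]$ for all but $(3K^5)^D$ choices of $C$. Hence $\sum_C\mu[\bC,C]=O(\ell)\mu[\bC]$. By induction, $\sum_{\bC}\mu[\bC]=K^{O(1)}$.

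Suppose that $P'\cap[\bC]$ is large. Use~\eqref{eq:split} and Lemma~\ref{lem:degrees}(b) for the clauses that are not high for it, and use~\eqref{eq:domination} and~\eqref{eq:onemore} for the others. This gives
\begin{align*}
 \sum_C\bigl|\nu[\bC,C]-p\nu[\bC]\bigr|
 &\le2\eta\ell\,\nu[\bC]+\ell\bigl(p\nu[\bC]+8K2^{dD}\sqrt p\,\mu[\bC]\bigr)\\
 &\le\eta K^{O(1)}\mu[\bC].
\end{align*}
If $P'\cap[\bC]$ is not large, the left side is at most $me^{-\ell/2}$, because $|P'|\ge e^{\ell-O(K^5)}$.

Let $\Delta_b$ be the sum of $|\nu[\bC]-p^b|$ over ordered $b$-tuples of distinct tail clauses. We have shown that
\[
 \Delta_0=0,\qquad \Delta_{b+1}\le\ell\Delta_b+\eta K^{O(1)}\quad(b\le d).
\]
Thus $\Delta_b\le\sqrt\eta$ for $b\le d+1$.

If an assignment falsifies $n_e$ clauses of $B_e$, then
\[
 \Bigl(1-\sum_e(n_e-1)\Bigr)\prod_en_e\le\ind_{\{n_e\ge1\text{ for all }e\}}\le\prod_en_e.
\]
The $\nu$-expectation of the right side is within $\Delta_d$ of $\prod_ep|B_e|$. The two outer expectations differ by at most $(d/K)\prod_ep|B_e|+d\Delta_{d+1}$. This proves~\eqref{eq:initial}.
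\end{proof}

\section{Deferred clauses and joint redundancy}\label{sec:defer}
\subsection{Thinning the tail}
We will need accurate counts for tests made from the deferred clauses. Those clauses are not known in advance, so we follow all tests simultaneously. Each test may ignore a number of clauses controlled by its own size.

\begin{lemma}[Simultaneous tracking]\label{lem:thinning}
There is a constant $\beta$ such that, with high probability, every $P\in\cP$ admits a partition of the tail into sets $G$ and $B$ with $p|B|\le\beta$ and the following property. For each test $\cT$ there is a set $E_\cT\subseteq G$ that contains every clause of $G$ occurring in $\cT$ and satisfies
\begin{equation}\label{eq:ignored}
 p|E_\cT|\le3K^3p|\cT|+\sqrt\eta.
\end{equation}
Uniformly in $P$ and $\cT$, the number $N_\cT$ of points of $P[\cT]$ that satisfy $G\setminus E_\cT$ is
\begin{equation}\label{eq:tracked}
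 N_\cT=\bigl(1+O(\sqrt\eta)\bigr)q^{|G\setminus E_\cT|}|P[\cT]|+O\bigl(2^{(1+\varepsilon)K}\bigr).
\end{equation}
\end{lemma}
\begin{proof}
There are at most $(2(2N)^K)^a$ tests of size $a$. The numbers
\[
 \pi(\cT)=2^{-K^3(|\cT|+1)}
\]
therefore sum to at most one. Fix $P$. Give each test the initial weight $\pi(\cT)$ and the initial \emph{working set} $P[\cT]$, and start with $G$, $B$, and all $E_\cT$ empty. Every working set will be a subset of $P$, and hence a code. A clause is high or low for a test if it is so for the current working set.

Present the tail in an independent uniformly random order. Process each clause $C$ by the following rules.
\begin{enumerate}
\item If the tests for which $C$ is high carry more than a fraction $1/m$ of the total weight, defer $C$ by putting it in $B$. Nothing else changes.
\item Otherwise put $C$ in $G$, and double the weight of each test for which it is high. If $C$ is high or low for $\cT$, or occurs in $\cT$, add it to $E_\cT$. For every other test, delete from the working set the points that falsify $C$.
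\end{enumerate}
The final working set of $\cT$ has exactly $N_\cT$ points.

While a working set is large, \eqref{eq:split} shows that each deletion step multiplies its size by a number within $2\eta p$ of $q$. The accumulated relative error is $O(\eta pm)=O(\sqrt\eta)$. At the first moment when the set is not large, its actual and predicted sizes are both $O(2^{(1+\varepsilon)K})$, and neither increases afterwards. This proves~\eqref{eq:tracked}.

\emph{Deferred clauses.} The presented clauses are independent and uniform. Given the past, Lemma~\ref{lem:degrees}(a) bounds the expected weight fraction in rule (1) by $e^{-c_1K^2}$. The next clause is therefore deferred with conditional probability at most $me^{-c_1K^2}$. Consequently, for every integer $b\ge1$,
\[
 \PP(|B|\ge b)\le\bigl(m^2e^{-c_1K^2}\bigr)^b\le e^{-c_1K^2b/2}.
\]
Take $b=\beta2^K$, where $\beta$ is a sufficiently large integer constant. Since $|\cP|\le\exp(O(K^22^K))$, with high probability $p|B|\le\beta$ for all $P\in\cP$. It follows that, with high probability, the formula has this property for at least two thirds of all orders. Fix such a formula for which Lemmas~\ref{lem:overlaps}(i) and~\ref{lem:degrees}(b) also hold.

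\emph{Ignored clauses.} Each step multiplies the total weight by at most $1+1/m$, so the total never exceeds $e$. For any order, the weight of $\cT$ is therefore doubled at most $K^3(|\cT|+1)+2$ times. This bounds the number of high clauses added to $E_\cT$.

Let $L(\cT)$ count the clauses that are low for $\cT$ when presented. Only the order is now random. When $i$ clauses remain, the next is low for $\cT$ with conditional probability at most $\eta m/i$. Hence
\[
 \E\sum_\cT\pi(\cT)2^{L(\cT)}\le\prod_{i=1}^m\Bigl(1+\frac{\eta m}i\Bigr)\le e^{O(\eta mK)}.
\]
By Markov's inequality, for each $P$ at least half of all orders satisfy
\[
 L(\cT)\le K^3(|\cT|+1)+O(\eta mK)\qquad\text{for every }\cT.
\]
Each $P$ thus has an order for which both this bound and $p|B|\le\beta$ hold. The tail clauses are distinct, so for that order
\[
 |E_\cT|\le|\cT|+2K^3(|\cT|+1)+O(\eta mK).
\]
Since $pm=K^9$, this gives~\eqref{eq:ignored}.
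\end{proof}

\subsection{Restoring the deferred clauses}
\begin{proposition}\label{prop:head}
With high probability, every admissible pair satisfies
\[
 X\bigl((F-S)\wedge C^*\bigr)\ge2^{\gamma K-o(K)}.
\]
\end{proposition}
\begin{proof}
Take $\beta$ from Lemma~\ref{lem:thinning}, and fix an odd integer $d_0$ with
\[
 \frac{\beta^{d_0+1}}{(d_0+1)!}\le\frac{e^{-\beta}}2.
\]
Assume the conclusions of that lemma, of Lemma~\ref{lem:overlaps}(i), and of Lemma~\ref{lem:initial} for $d\le d_0+1$. Let $P$ be the code associated with $(S,C^*)$, and let $G,B$ be its partition of the tail. Let $P^\circ$ consist of the points of $P$ that satisfy $G$. Put
\[
 y=q^{|G|}|P|\ge q^m|P|\ge2^{\gamma K-o(K)}.
\]
Since $\gamma\ge1+2\varepsilon$, we have $2^{(1+\varepsilon)K}=O(\sqrt\eta\,y)$. For any test with $p|\cT|=O(K^{-4})$, equation~\eqref{eq:ignored} gives $p|E_\cT|=O(1/K)$. Then~\eqref{eq:tracked} becomes
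\begin{equation}\label{eq:normalized}
 \frac{N_\cT}y=\bigl(1+O(1/K)\bigr)\frac{|P[\cT]|}{|P|}+O(\sqrt\eta).
\end{equation}

Partition $B$ into $O(K^7)$ nonempty groups, each of size at most $K^{-7}/p$. Let $\cT=(B_1,\dots,B_d)$ consist of distinct groups, with $0\le d\le d_0$, and put $\Pi=\prod_ep|B_e|$. We claim that
\begin{equation}\label{eq:final}
 \frac{|P^\circ[\cT]|}y=\bigl(1+O(1/K)\bigr)\Pi+O(\sqrt\eta).
\end{equation}
By~\eqref{eq:initial} and~\eqref{eq:normalized}, this holds with $N_\cT$ in place of $|P^\circ[\cT]|$. The two counts agree if $E_\cT$ is empty.

Otherwise, append $E_\cT$ to $\cT$ to form a test $\cT'$. A point counted by $N_\cT$ but missing from $P^\circ$ falsifies a clause of $E_\cT$. It also satisfies $G\setminus E_{\cT'}$, because $E_{\cT'}\supseteq E_\cT$. Hence
\[
 0\le N_\cT-|P^\circ[\cT]|\le N_{\cT'}.
\]
The set $E_\cT$ is disjoint from $B$, and $p|E_\cT|=O(K^{-4})$ by~\eqref{eq:ignored}. Applying~\eqref{eq:initial} and~\eqref{eq:normalized} to $\cT'$ gives $N_{\cT'}/y=O(K^{-4})\Pi+O(\sqrt\eta)$. This proves~\eqref{eq:final}.

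Let $b=p|B|\le\beta$. The sum of $\Pi$ over all $d$-element sets of groups is $b^d/d!+O(K^{-7})$. The additive errors in~\eqref{eq:final} sum to $O(K^{7d}\sqrt\eta)=o(1)$. By Bonferroni's inequality, the number of points of $P^\circ$ that satisfy all of $B$ is at least
\[
 y\Bigl(\sum_{d=0}^{d_0}\frac{(-b)^d}{d!}-o(1)\Bigr)\ge y\Bigl(\frac{e^{-\beta}}2-o(1)\Bigr).
\]

Finally, apply~\eqref{eq:normalized} and Lemma~\ref{lem:initial} to the test $(\{C^*\})$. Only $o(y)$ points of $P^\circ$ falsify $C^*$. So $\Omega(y)$ points of $P$ satisfy the whole tail and $C^*$. By Proposition~\ref{prop:codes}(a), they falsify no head clause outside $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:robust}]
Choose $\gamma''\in(\gamma',\gamma)$. Whenever the assertion fails, select a pair $(S,C^*)$ that witnesses the failure. Then permute the slots by an independent uniform permutation, which leaves the law of the formula unchanged.

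The expected fraction of $S$ sent to the tail is $m/M=o(1)$. With conditional probability $1-o(1)$, the head therefore contains $\lceil\gamma''s_N\rceil$ slots of $S$ other than the slot from which $C^*$ was obtained. These slots and $C^*$ form an admissible pair for the parameter $\gamma''$. Deleting fewer clauses cannot increase the solution count, so this pair leaves fewer than $2^{\gamma'K}$ solutions. By Proposition~\ref{prop:head}, such a pair exists with probability $o(1)$.
\end{proof}

\subsection{Redundant sets and smallest cores}
\begin{proof}[Proof of Theorem~\ref{thm:joint}]
By Markov's inequality, $X(F)<2^K$ with high probability. Theorem~\ref{thm:robust} then gives $R^*(F)<\gamma s_N$ with high probability, for each fixed $\gamma>1$.

For the other direction, let $S_0$ be the first $\lfloor s_N\rfloor$ slots. We have
\[
 \E X(F-S_0)=2^Nq^{M-|S_0|}=O(2^K),
\]
so $X(F-S_0)\le\sqrt K\,2^K$ with high probability. For each solution of $F-S_0$ that does not satisfy $F$, restore one clause of $S_0$ that it falsifies. The slots still missing are jointly redundant. Their number is at least $\lfloor s_N\rfloor-\sqrt K\,2^K=(1-o(1))s_N$.
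\end{proof}

\begin{proof}[Proof of Corollaries~\ref{cor:jump} and~\ref{cor:cores}]
Subsets of a jointly redundant set are jointly redundant. The case $\gamma<1$ of Corollary~\ref{cor:jump} therefore follows from Theorem~\ref{thm:joint}. For $\gamma>1$, Theorem~\ref{thm:robust} gives the lower bound. The upper bound is Markov's inequality for one prescribed set, whose deletion leaves $(\lambda+o(1))2^{\gamma K}$ solutions on average.

Now let $0<\lambda<1$. The coexistence theorem \cite[Theorem~2.5]{LZ} states that $\PP(X(F)=1)$ and $\PP(X(F)=0)$ both have positive lower limits when $N2^{-K}$ is bounded. Our high-probability statements thus survive conditioning on either event. Parts (1) and (2) of Corollary~\ref{cor:cores} follow from Theorem~\ref{thm:joint}. For part (3), let $C^*$ be the new clause of $F'$. Every solution of $(F-S)\wedge C^*$ satisfies $F'-S$, so Theorem~\ref{thm:robust} applies.
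\end{proof}

\section{Discussion}
\subsection{Single deletions and joint deletions}
Suppose that $N2^{-K}\to a\in(0,\infty)$ and $0<\lambda<1$. By~\cite{LZ}, in a typical uniquely satisfiable formula all but $N\ln N$ clauses can be deleted singly. By Theorem~\ref{thm:joint}, only about $(N\ln N)/a$ can be deleted together. Pruning therefore cannot improve the quadratic size of the blocking construction, or even its leading constant. Corollary~\ref{cor:cores} shows this both for the satisfiable formula and for all of its blocked versions.

The core bound also limits certificates. A collection of slots certifies unsatisfiability, regardless of the other slots, only if its own clauses are unsatisfiable. Otherwise, the other clauses could be re-signed to keep one of its solutions. In cases (2) and (3) of Corollary~\ref{cor:cores}, every such certificate must display all but a fraction $(1+o(1))K/N$ of the formula.

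\subsection{The transition window and larger widths}
We have not determined the second-order term of $R^*(F)$. The alteration argument loses $O(2^K)$ clauses in probability, whereas our upper bound has error $o(K2^K)$. Closing this gap would locate the jump in Corollary~\ref{cor:jump} more precisely.

The redundancy theorem of~\cite{LZ} also allows $K/\log N\to\infty$, which our proof does not cover. In particular, Lemma~\ref{lem:degrees} uses $K=O(\log N)$ to place the degree cutoff at a constant fraction of $K$. It is natural to ask whether $R^*(F)\sim2^KK\ln2$ at those widths as well.

\section{Conclusion}
For critical random formulas with $\log_2N-O(1)\le K=O(\log N)$, the largest number of clauses that can be removed without creating a solution is asymptotic to $2^KK\ln2$. Deleting a prescribed set and restoring one clause for each new solution attains this value. Once the number of deletions is a fixed factor larger, every choice leaves at least the expected number of solutions, up to a factor $2^{o(K)}$. Smallest equivalent subformulas and smallest unsatisfiable cores therefore omit only a fraction $(1+o(1))K/N$ of the clauses.

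\end{document}
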